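# A Simpler Algorithm for Fair Max-Min Diversification

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair max-min diversification (FairDiv) asks for $k$ points, out of $n$ colored points, that are far from one another and meet a quota for each color. Kurkure, Shamo, Wiseman, Galhotra and Sintos gave a $\frac{1}{2(1+\varepsilon)}$-approximation in $\mathbb{R}^d$ that meets each quota in expectation up to a factor $1+\varepsilon$. For constant $d$ and $\varepsilon$, it takes $O(nk\log^3 n)$ time and $O(n)$ space. Their proof searches for the optimal distance, solves a linear program through geometric data structures, and rounds the solution.

We prove their theorem without any of these steps. Our algorithm repeats a farthest-first traversal, steered by $k$ integer counters, and returns the result of a random repetition. The analysis consists of one pigeonhole argument and one potential inequality. The resulting theorem is also stronger: the ratio is $\frac12$, the time is $O(\varepsilon^{-2}nk\log k)$, and the points may lie in any metric space.

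## 1 Introduction

A small summary of a dataset should avoid near-duplicates, and it should represent every group in the data. For instance, a city guide may want to list restaurants that are spread over the map while reserving some entries for each cuisine. Greedily spreading out the entries can omit a cuisine, and filling the quotas one after another can force two entries onto the same street. Fair max-min diversification, introduced by Moumoulidou, McGregor and Meliou [11], treats the two demands together.

**Problem Definition.** Let $P$ be a set of $n$ points with a metric $\operatorname{dist}$. Each point $p$ has a color $c(p)\in\{c_1,\dots,c_m\}$. For $S\subseteq P$, we write $S(c_j)$ for its points of color $c_j$, and $\operatorname{div}(S)$ for the least distance between two of its points. We set $\operatorname{dist}(p,S)=\min_{q\in S}\operatorname{dist}(p,q)$, with $\operatorname{dist}(p,\emptyset)=\infty$.

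**Definition 1 (FairDiv).** Let $k_1,\dots,k_m$ be nonnegative integer quotas with sum $k$. Among the sets $S\subseteq P$ with $|S(c_j)|\ge k_j$ for all $j$, find one of largest diversity $\operatorname{div}(S)$.

We fix an optimal set $S^*$ and let $\gamma^*=\operatorname{div}(S^*)$. We assume that the instance is feasible and that every color occurs, so $k,m\le n$. We also assume $k\ge2$, as the problem is trivial otherwise. Space is counted in words. Evaluating a distance takes constant time, as it does in $\mathbb{R}^d$ for constant $d$.

### 1.1 Contributions

We give a short, self-contained proof of the main theorem of Kurkure et al. [8], recalled below as Theorem 2.1. Our result, Theorem 3.3, matches or improves each of its guarantees, as Table 1 shows.

| Method | Input | Time | Space | Diversity at least | $\mathbb{E}\lvert S(c_j)\rvert$ at least |
|---|---|---|---|---|---|
| [1] | any metric | polynomial | polynomial | $\gamma^*/2$ | $k_j$ |
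| [8] | $\mathbb{R}^d$, constant $d$ | $O(nk\log^3 n)$ | $O(n)$ | $\gamma^*/(2(1+\varepsilon))$ | $k_j/(1+\varepsilon)$ |
| **New** | any metric | $O(nk\log k)$ | $O(n)$ | $\gamma^*/2$ | $k_j/(1+\varepsilon)$ |

*Table 1. Algorithms with fairness in expectation, for constant $\varepsilon$. The time of [8] hides a factor $\varepsilon^{-(d+2)}$, and ours hides $\varepsilon^{-2}$.*

The new algorithm uses only arrays and draws a single random number. It never guesses $\gamma^*$ and has no fractional solution to round.

## 2 Preliminaries

This section gives background and credits. The proof in Section 3 does not rely on any result quoted here.

**Known techniques for FairDiv.** Addanki et al. [1] guess the optimum $\gamma$ and solve a linear program. It places mass at least $k_j$ on color $c_j$, and mass at most $1$ in the open ball of radius $\gamma/2$ around each point. They round the solution using a random ordering of the points. Kurkure et al. accelerated this approach in Euclidean space.

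**Theorem 2.1 ([8, Theorem 3.2]).** *Fix a dimension $d$ and $\varepsilon\in(0,1)$. Given a FairDiv instance in $\mathbb{R}^d$, one can compute, in $O(nk\log^3 n)$ time and $O(n)$ space, a random set $S\subseteq P$ with $\operatorname{div}(S)\ge\frac{\gamma^*}{2(1+\varepsilon)}$ and $\mathbb{E}|S(c_j)|\ge\frac{k_j}{1+\varepsilon}$ for all $j$.*

Their proof has four parts:

1. A well-separated pair decomposition supplies candidate values for a binary search on $\gamma$.
2. A balanced box-decomposition (BBD) tree replaces the balls by approximate balls, giving a modified linear program.
3. The multiplicative weights theorem of [3] solves this program, with both the oracle and the weight update implemented on the tree.
4. A further tree-based procedure samples points and rounds the fractional solution.

**Farthest-first traversal.** Without colors, repeatedly adding the point farthest from those already chosen gives a $\frac12$-approximation [7, 12, 13]. The reason is that $i-1$ points cannot be close to all of $i$ well-separated points. Lemma 3.1 is this classical argument applied to a changing set of allowed colors. The choice of that set matters: simply allowing the colors whose quotas are still unfilled can give arbitrarily poor diversity [11].

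**Multiplicative weights.** Lemma 3.2 uses the standard exponential potential [3]. We compare each step with the weights at the end of its round, a device taken from Garg and Könemann's analysis of concurrent flow [6].

## 3 Efficient algorithm for FairDiv

**High-level idea.** We turn the quotas into $k$ *seats*, of which $k_j$ have color $c_j$. The optimal solution can fill any $i$ seats with $i$ well-separated points. So at step $i$ of a farthest-first traversal, we may restrict the choice to the colors of *any* $i$ seats without losing the factor $\frac12$.

We use this freedom for fairness. We run the traversal many times and count how often each seat has been served. At step $i$ we open the $i$ seats that have been served least. One traversal may serve a seat several times and skip another, but we will show that no seat falls far behind.

**New Algorithm.** Given $\varepsilon\in(0,1)$, set
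$$\eta=\varepsilon/6,\qquad T=\lceil \eta^{-2}\ln k\rceil .$$
Each seat $s$ has a color $c(s)$ and a counter $a_s$. Algorithm 1 runs $T$ *rounds* of $k$ *steps* each. The counters are updated after every step and are never reset. Ties are broken by any fixed rule.

> **Algorithm 1**
>
> 1. Set $a_s\gets0$ for every seat $s$, and draw $\tau$ uniformly from $\{1,\dots,T\}$.
> 2. For $t=1,\dots,T$, start with $S_t\gets\emptyset$ and do the following for $i=1,\dots,k$.
>    - (a) Let $E$ consist of $i$ seats with the smallest counters. Call a point of $P\setminus S_t$ a *candidate* if it has the color of some seat in $E$.
>    - (b) Add to $S_t$ a candidate $p$ that maximizes $\operatorname{dist}(p,S_t)$.
>    - (c) Choose one seat $s\in E$ with $c(s)=c(p)$, and set $a_s\gets a_s+1$.
> 3. Return $S_\tau$.

**Example.** On the real line, take blue points $0$ and $10$, a red point $4$, and one seat of each color. Break ties toward the blue seat and the leftmost point. The first round picks $0$ and then $10$, so the blue counter is $2$ and the red counter is $0$. Every later round opens only the red seat in its first step, and therefore picks $4$ and then $10$. The output has $1-1/T$ red points in expectation.

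**Proof of correctness.** We first bound the diversity and then the counters.

**Lemma 3.1.** *Every step has a candidate, and every round ends with $\operatorname{div}(S_t)\ge\gamma^*/2$.*

*Proof.* Since $S^*$ meets the quotas, we can assign distinct points $o_s\in S^*$ to the seats so that $c(o_s)=c(s)$. Consider step $i$ of round $t$, just before $p$ is added, and let $Q=\{o_s:s\in E\}$. Every point of $Q\setminus S_t$ is a candidate. Such a point exists because $|Q|=i$ and $|S_t|=i-1$.

If $\gamma^*=0$, there is nothing more to prove. Otherwise, the triangle inequality shows that each point of $S_t$ is at distance less than $\gamma^*/2$ from at most one point of $Q$. As $|Q|>|S_t|$, some $o\in Q$ has $\operatorname{dist}(o,S_t)\ge\gamma^*/2$. This point lies outside $S_t$, so it is a candidate, and hence $\operatorname{dist}(p,S_t)\ge\gamma^*/2$. Thus each new point is at distance at least $\gamma^*/2$ from all earlier points of its round. ∎

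**Lemma 3.2.** *After $T$ rounds, every seat $s$ has $a_s\ge T/(1+\varepsilon)$.*

*Proof.* Give seat $s$ the weight $(1-\eta)^{a_s}$. Let $\Phi_t$ be the total weight after $t$ rounds, so $\Phi_0=k$.

Fix a round $t$, and let $v_1\ge\dots\ge v_k$ be the weights at its **end**. Weights never increase, so at the start of step $i$ at least $i$ seats have weight at least $v_i$. The set $E$ consists of $i$ heaviest seats, so all of its seats have weight at least $v_i$. Step $i$ multiplies one of these weights by $1-\eta$, which lowers the total by at least $\eta v_i$. Summing over $i$ gives
$$\Phi_{t-1}-\Phi_t\ \ge\ \eta\,(v_1+\dots+v_k)\ =\ \eta\,\Phi_t .$$
Hence $\Phi_t\le\Phi_{t-1}/(1+\eta)$, and the final counter of each seat satisfies
$$(1-\eta)^{a_s}\ \le\ \Phi_T\ \le\ k\,(1+\eta)^{-T}.$$
Take logarithms and apply $\ln(1+x)\ge\frac{x}{1+x}$ with $x=-\eta$ and with $x=\eta$. This gives
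$$-\frac{\eta\,a_s}{1-\eta}\ \le\ \ln k-\frac{\eta\,T}{1+\eta}.$$
Since $\ln k\le\eta^2T$ and $\frac1{1+\eta}\ge1-\eta$, we obtain
$$a_s\ \ge\ (1-\eta)\left(\frac{T}{1+\eta}-\frac{\ln k}{\eta}\right)\ \ge\ (1-\eta)(1-2\eta)\,T\ \ge\ (1-3\eta)\,T .$$
Finally, $1-3\eta=1-\varepsilon/2\ge1/(1+\varepsilon)$ for $\varepsilon\in(0,1)$. ∎

Each selected point increments exactly one counter, and that counter belongs to a seat of the same color. The sets $S_1,\dots,S_T$ do not depend on $\tau$. Lemma 3.2 therefore gives, for every color $c_j$,
$$\mathbb{E}|S_\tau(c_j)|\ =\ \frac1T\sum_{t=1}^{T}|S_t(c_j)|\ =\ \frac1T\sum_{s:\,c(s)=c_j}a_s\ \ge\ \frac{k_j}{1+\varepsilon}. \tag{1}$$

**Running time.** We keep the seats in an array sorted by counter, and we store $\operatorname{dist}(q,S_t)$ for every $q\in P$. A step marks the colors of the first $i$ seats in a table of size $m$. It scans $P$ once to find $p$ and once more to update the stored distances. It then finds the seat $s$, increments its counter, and moves it to its new position in the array.

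A step thus takes $O(n+m+k)=O(n)$ time, as does resetting the distances at the start of a round. The total is $O(nkT)=O(\varepsilon^{-2}nk\log k)$. Besides these arrays we keep only the current set and $S_\tau$, so the space is $O(n)$.

Lemma 3.1, inequality (1) and these bounds prove our result.

**Theorem 3.3.** *For every FairDiv instance in a metric space and every $\varepsilon\in(0,1)$, Algorithm 1 runs in $O(\varepsilon^{-2}nk\log k)$ time and $O(n)$ space. It returns a set $S\subseteq P$ of exactly $k$ points such that*
$$\operatorname{div}(S)\ge\frac{\gamma^*}{2}\ \text{ always},\qquad\text{and}\qquad \mathbb{E}|S(c_j)|\ge\frac{k_j}{1+\varepsilon}\ \text{ for all } j .$$

Since $k\le n$, taking the Euclidean metric with constant $d$ and $\varepsilon$ gives Theorem 2.1.

## 4 Related work

The closest work is [8], which builds on the linear program of [1]. To our knowledge, it contains the only earlier proof of Theorem 2.1. Its coreset, streaming and range-query results with fairness in expectation apply that theorem to a subset of the input, and Algorithm 1 can take its place there. The papers [1, 8] also give a separate high-probability guarantee, with a weaker ratio and for large quotas, which we do not treat here.

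Recent papers obtain stronger forms of fairness with larger running times. Mestre, Trinh and Wirth [10] round the linear program of [1] with ratio $\frac12$ and meet large quotas up to a factor $1-\varepsilon$ with high probability. They also obtain ratio $\frac14$ with exact quotas in $n^{O(1)}2^{O(k)}$ time. Local search meets the quotas exactly with ratio $\frac16$ in $2^{O(m2^m)}\operatorname{poly}(n)$ time [9], and with ratio $\frac14$ in polynomial time for constant $m$ [2]. None of these results gives the time and space bounds of Theorem 2.1.

Two other lines of work are related to our method. Fahrbach et al. [5] show that a greedy algorithm run at half a distance threshold competes in utility with sets that respect the full threshold. Becker et al. [4] obtain group fairness in influence maximization by drawing at random from solutions generated by multiplicative weights. Our contribution is the rule that opens the $i$ least-served seats at step $i$. It needs no distance threshold, and it balances the colors within $O(\varepsilon^{-2}\log k)$ traversals.

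## 5 Future work

As in Theorem 2.1, fairness in Theorem 3.3 holds in expectation, and an individual output can miss a color. Can an equally direct algorithm achieve the high-probability guarantee of [10], with ratio $\frac12$, in $O(nk\log^{O(1)}n)$ time? We also do not know whether the factor $1+\varepsilon$ in the expected counts can be removed within that time.
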